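# How Should Humans Plan Content When GenAI Learns Across Topics?

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative AI (GenAI) that trains on human content about one topic also improves on other topics. We study the human's planning problem in the model of Esmaeili et al., allowing arbitrary nonnegative transfer between $k$ topics and a separate discount factor in $[0,1]$ for each topic.

Our main result is structural. Suppose that effort is divisible, that the GenAI's quality has $L$ levels, and that the discounted data keeping it at or below each level form a convex, downward-closed set. Then some $(1-\epsilon)$-optimal plan follows a nested periodic *calendar* of levels whose size depends only on $L$ and $\epsilon$.

For indivisible content over $T$ rounds, this yields a randomized scheme running in time $f(\epsilon)\,\mathrm{poly}(k,T)$. In expectation it matches every strategy up to $\epsilon$ per content that the strategy creates. It requires a Lipschitz link function, and learning curves that behave like scaling laws with a pre-training corpus of order at least $\epsilon^{-2}\log(k/\epsilon)$. Under randomized Gap-ETH, a corpus of size $o(\log k)$ does not suffice. Every constant multiplicative ratio is NP-hard, even with a large corpus.

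## 1 Introduction

A human creator who competes with a GenAI also supplies its training data. Esmaeili et al. [1] turned this conflict into a planning problem. In each round the human chooses a topic or pauses, and the GenAI's quality on a topic depends on a discounted count of her past content there. When all discount factors are bounded away from $1$, they obtain a ratio close to $\frac12$ under regularity assumptions. When all equal $1$ and the horizon is long, they solve the problem exactly.

Both algorithms assume that content on one topic teaches the GenAI nothing about any other. The authors leave cross-topic interaction open, along with tight approximation bounds. Transfer is a basic feature of generative models, and it ties time scales together. A news item is relevant for days and a tutorial for years, yet both may improve the same skill. The human must then coordinate cycles of very different lengths in a state space of dimension $k$. We show that the necessary coordination has bounded complexity.

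### 1.1 Our Contributions

**(1)** In Section 3 we consider divisible effort against a learner with $L$ quality levels, each described by a convex, downward-closed set. We prove that some $(1-\epsilon)$-optimal plan has a level sequence built from a bounded number of concatenations and repetitions. The bound is independent of the learner, the horizon, the number of topics and the discount factors. One list of polylogarithmically many calendars therefore serves all instances with a given horizon. Once the calendar is chosen, the remaining problem is convex.

**(2)** In Section 4.1 we derive an approximation scheme for the model of [1] with transfer. It allows any horizon and any mixture of time-sensitive and time-insensitive topics. It loses $\epsilon$ per content in expectation, assuming a Lipschitz link function and a pre-training corpus of at least logarithmic size.

**(3)** In Section 4.2 we show that logarithmic size is the correct threshold under randomized Gap-ETH. We also show that a multiplicative guarantee is NP-hard in general.

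The corpus assumption is not made in [1], so the scheme does not cover every instance treated there. Its dependence on $\epsilon$ is very large, and we make no claim of practicality. The main text gives statements and ideas, and the appendices give the proofs.

### 1.2 Additional Related Work

Other models of competition between creators and GenAI appear in [2, 3]. Ohayon et al. [4] study incentive design with spillovers between creators. We know of no earlier approximation algorithm for the cross-topic problem raised in [1]. Our model of transfer follows empirical scaling laws in which performance depends on a weighted sum of data from different domains [5, 6].

The closest planning problems are blocking, recharging and rebounding bandits [7, 8, 9]. Kleinberg and Immorlica [8] give an approximation scheme for concave recharging payoffs, and Kleinberg and Mishra [10] give one for pinwheel scheduling. In those problems, arms interact only by competing for rounds. Here every reward can depend on the whole state.

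The proof borrows several tools. We use a randomly shifted hierarchy, as in Arora [11]. Freezing slow variables while mixing fast regimes comes from singularly perturbed control [12]. The stopping rule is modeled on Carleson packing arguments and corona decompositions [13]. The last step is randomized rounding [14], and the lower bound is in the spirit of those for packing programs [15].

## 2 A Model of Content Competition with Cross-Topic Transfer

**Basic Setup.** We follow [1]. In each round $t\le T$, the human chooses $b_t\in[k]\cup\{\emptyset\}$. Topic $i$ has quality $\mu_i\in[0,1]$, cost $c_i\in[0,1]$ and discount factor $\gamma_i\in[0,1]$. Its discounted count is
$$N_i(t)=\sum_{s\le t}\gamma_i^{\,t+1-s}\,\mathbb I(b_s=i).$$

**Modeling Transfer.** A content on topic $i$ is worth $w_{ji}\in[0,1]$ contents on topic $j$. The *effective data* for topic $j$ is $E_j(N)=\sum_i w_{ji}N_i$. The GenAI generates on its best topic, so its quality is
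$$\Phi(N)=\max_{j\in[k]}\big(\mu_j-g_j(E_j(N))\big).$$
Each shrinkage function $g_j$ is nonincreasing, with values in $[0,\mu_j]$. Taking $w$ to be the identity gives the model of [1].

**Utilities.** The link function $\sigma$ takes values in $[0,1]$. It is nonincreasing and $L_\sigma$-Lipschitz in its second argument. The human's utility is
$$u(\mathbf b)=\sum_{t:\,b_t\ne\emptyset}\big[\sigma\big(\mu_{b_t},\Phi(N(t-1))\big)-c_{b_t}\big].$$
We write $|\mathbf b|$ for the number of contents she creates. Numerical inputs are rational, and $g_j$ and $\sigma$ can be evaluated in polynomial time.

**Definition 2.1 (Scaling Condition).** For $A\ge1$ and $n_0>0$, an instance is *$(A,n_0)$-scaling* if
$$g_j(n)-g_j(n')\le A\ln\frac{n'+n_0}{n+n_0}\qquad\text{for all } j \text{ and } 0\le n\le n'.$$

Power laws $g_j(n)=q_j(n+n_j)^{-a_j}$ satisfy this whenever $a_j\le A$ and $n_j\ge n_0$. We therefore call $n_0$ the size of the pre-training corpus.

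## 3 Bounded Calendars Are Near-Optimal

The *leveled problem* is specified by $T$, the discount factors, and two further ingredients:

- closed, convex, downward-closed sets $0\in Y_1\subseteq\dots\subseteq Y_L\subseteq\mathbb R_+^k$;
- reward vectors $r_1\ge\dots\ge r_L\ge0$ in $\mathbb R^k$.

A *plan* assigns to each round a level $\ell(t)\in[L]$ and an effort vector $x(t)\ge0$ with $\sum_i x_i(t)\le1$. Its *load* and its *value* are
$$y_i(t)=\sum_{s\le t}\gamma_i^{\,t-s}x_i(s)\qquad\text{and}\qquad\sum_t\langle r_{\ell(t)},x(t)\rangle,$$
with $0^0=1$. The plan is *feasible* if $y(t)\in Y_{\ell(t)}$ in every round. Let $\mathrm{OPT}$ be the largest value of a feasible plan with at most $T$ rounds.

The word $\ell(1)\ell(2)\cdots$ is the plan's *calendar*. Its *size* is the least number of nodes in an expression tree that builds it from letters, concatenations and powers $v\mapsto v^{2^j}$. For example, $\big((12)^{2^a}3^{2^b}\big)^{2^c}$ has size at most $8$ for all $a,b,c$.

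**Theorem 3.1.** For every $L$ and $\epsilon\in(0,1)$ there is $s=2^{2^{O(L^2/\epsilon^2)}}$ with the following property. Every leveled problem with $L$ levels has a feasible plan with at most $T$ rounds, value at least $(1-\epsilon)\mathrm{OPT}$, and a calendar of size at most $s$.

The theorem is not limited to linear transfer. Suppose topics have feature vectors $\phi_i$, and the GenAI runs ridge regression and generates in the unit direction of least variance. Its quality is then an increasing function of $\lambda_{\max}(\sum_i y_i\phi_i\phi_i^\top)$, whose sublevel sets are convex and downward-closed.

Repetition is needed, even with two levels. Take $\gamma=(1-1/\tau,\,0)$, $r_1=(1,\frac12)$ and $r_2=(0,\frac12)$. Let $Y_2=\{y_1\le\tau/2+1\}$ and $Y_1=Y_2\cap\{y_2=0\}$. Alternating the topics earns $3/4$ per round. However, $n$ consecutive rounds at level $1$ earn at most $(\tau/2+1)(1+n/\tau)$. A calendar with $o(T/\tau)$ level changes thus earns at most $\frac12+\frac1\tau+o(1)$ per round.

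The proof has three main ideas.

1. Topics that are forgotten within an interval cannot earn much more than $L\cdot\mathrm{OPT}/T$ per round in it. We may therefore discard their content on a small fraction of the horizon.
2. An interval serves slower topics only through its unused capacity at each level. By Carathéodory's theorem, repetitions of $L+2$ subintervals can replace any number of them.
3. Applying this replacement at every time scale would give depth of order $\log T$. We instead hold the topics at most scales in a steady state. We stop only where the lowest level changes or where those topics need too much capacity. A typical round meets boundedly many stops.

## 4 Planning Against a Pre-Trained GenAI

### 4.1 An Efficient Approximation Scheme

**Algorithm 1: Choose-Calendar-then-Sample**

1. Set $\eta=\epsilon/(3L_\sigma+2)$, $L=\lceil1/\eta\rceil$ and $\nu_\ell=\min(1,\Phi(0)+\ell\eta)$.
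2. Let $n_{j\ell}$ be the largest integer $n\in[0,T]$ with $\mu_j-g_j(n)\le\nu_\ell$. Define
$$Y_\ell=\{y\ge0:E_j(y)\le n_{j\ell}\ \forall j\},\qquad r_{\ell,i}=\max\big(0,\ \sigma(\mu_i,\nu_\ell)-c_i-(L_\sigma+1)\eta\big).$$
3. For each calendar of length at most $T$ and size at most $s(L,\eta)$, find the best feasible efforts by linear programming. Keep the best plan and delete its efforts of zero reward.
4. Independently in each round, choose topic $i$ with probability $x_i(t)$. Otherwise pause.

**Theorem 4.1.** Let $\epsilon\in(0,1)$, and suppose the instance is $(A,n_0)$-scaling with $n_0\ge3(A/\eta)^2\ln(k/\eta)$. For all transfer weights and discount factors, the output $\hat{\mathbf b}$ of Algorithm 1 satisfies
$$\mathbb E\,u(\hat{\mathbf b})\ \ge\ \max_{\mathbf b}\ \big(u(\mathbf b)-\epsilon|\mathbf b|\big).$$
The running time is $f(\epsilon,L_\sigma)$ times a fixed polynomial in $k$, $T$ and the input length.

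In particular, the loss is at most $\epsilon T$. If an optimal strategy earns at least $u_0$ per content on average, the approximation ratio is at least $1-\epsilon/u_0$.

### 4.2 The Limits of Efficient Planning

We use randomized Gap-ETH [16, 17] in the following form. There are $\epsilon_0,\delta_0>0$ such that no randomized algorithm running in time $O(2^{\delta_0p})$ distinguishes satisfiable 3-CNF formulas with $p$ clauses from those in which at most $(1-\epsilon_0)p$ clauses can be satisfied.

**Theorem 4.2.** The following hold even when all $\gamma_i=1$ and $\sigma(\mu,\nu)=(1+\mu-\nu)/2$.

(i) Assume randomized Gap-ETH. There is $\epsilon>0$ such that, for every positive function $n_0(k)=o(\log k)$, no randomized algorithm running in time polynomial in $k$ and $T$ achieves expected utility $\max_{\mathbf b}u(\mathbf b)-\epsilon T$ on all $(3,n_0(k))$-scaling instances.

(ii) Approximating $\max_{\mathbf b}u(\mathbf b)$ within any constant factor is NP-hard on $(1,k)$-scaling instances with $T\le k$.

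The reduction adds topics that are worthless to the human but that the GenAI learns through transfer. Together, they test whether her contents nearly form an independent set in a graph.

## 5 Discussion, Conclusion, and Future Work

In the leveled problem, near-optimal competition requires only a bounded pattern of nested cycles, however many topics and time scales there are. With indivisible content, a logarithmic pre-training corpus makes this structure algorithmically useful.

Three questions remain. The bound on calendar size is probably far from tight. Our discount factors belong to the topic on which a content was created, and the proof does not cover a content that decays at different rates for different target topics. Finally, we do not know what replaces Theorem 3.1 for nonconvex learners.

## References

[1] S. A. Esmaeili, K. Lim, K. Bhawalkar, Z. Feng, D. Wang, H. Xu. How to strategize human content creation in the era of GenAI? arXiv:2406.05187.

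[2] F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. Human vs. generative AI in content creation competition: Symbiosis or conflict? arXiv:2402.15467.

[3] B. Taitler, O. Ben-Porat. Braess's paradox of generative AI. arXiv:2409.05506.

[4] S. Ohayon, B. Taitler, O. Ben-Porat. Content creation with spillovers: An incentive design approach. arXiv:2603.14372.

[5] S. Longpre et al. ATLAS: Adaptive transfer scaling laws for multilingual pretraining, finetuning, and decoding the curse of multilinguality. arXiv:2510.22037.

[6] H. H. Lee et al. Knowledge transfer scaling laws for 3D medical imaging. arXiv:2605.06859.

[7] S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. NeurIPS, 2019.

[8] R. Kleinberg, N. Immorlica. Recharging bandits. FOCS, 2018.

[9] L. Leqi, F. Kılınç-Karzan, Z. C. Lipton, A. L. Montgomery. Rebounding bandits for modeling satiation effects. NeurIPS, 2021.

[10] R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

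[11] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM, 1998.

[12] V. Gaitsgory. Suboptimization of singularly perturbed control systems. SIAM J. Control Optim., 1992.

[13] G. David, S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

[14] P. Raghavan, C. D. Thompson. Randomized rounding. Combinatorica, 1987.

[15] C. Chekuri, S. Khanna. On multidimensional packing problems. SIAM J. Comput., 2004.

[16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.

[17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing, 2007.

## A Proof of Theorem 3.1

We take $\epsilon\le1/10$ and obtain value $(1-O(\epsilon))\mathrm{OPT}$, with an absolute implied constant. Rescaling $\epsilon$ gives the theorem. Set
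$$m=\lceil L^2/\epsilon^2\rceil,\quad K=12m,\quad R=2^m,\quad D=R^2,\quad M=R^4,\quad Q=M^5,\quad\delta=\epsilon/L.$$
An interval is *short* if its length is less than $M^{4Q+2}$. The theorem is immediate if $[1,T]$ is short or $\mathrm{OPT}=0$, so assume neither.

Let $\tau_i=1/(1-\gamma_i)\in[1,\infty]$. For integers $n\ge0$ we have $1-n/\tau_i\le\gamma_i^n\le e^{-n/\tau_i}$. Topic $i$ is *inner* for an interval $I$ if $\tau_i\le|I|$.

Fix an optimal plan $(\ell,x)$ with $T$ rounds, and call each amount $x_i(t)$ a *pull*. The *floor* of $I$ is $f(I)=\min_{t\in I}\ell(t)$. A round attaining it is a *floor round*.

### A.1 Preparing the Optimal Plan

Put $\rho=4L\cdot\mathrm{OPT}/T$.

**Lemma A.1.** The pulls of inner topics in an interval $I$ have total value at most $\rho|I|$.

*Proof.* Fix a level $\ell$. Keep only the inner pulls made in level-$\ell$ rounds of $I$, and let $X$ be their sum vector. Their load increases only in level-$\ell$ rounds, so it lies in $Y_\ell$ at all times, including after $T$.

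Average this load over the $2|I|$ rounds starting at $\min I$. Since $\sum_{n<|I|}\gamma_i^n\ge\tau_i/2$, coordinate $i$ of the average is at least $\tau_iX_i/(4|I|)$ for each inner $i$. The average lies in $Y_\ell$ by convexity. Hence the constant effort $X/(4|I|)$ is feasible at level $\ell$, and $T\langle r_\ell,X\rangle/(4|I|)\le\mathrm{OPT}$. Sum over $\ell$. ∎

For an offset $o\in\{0,\dots,m-1\}$, the *block sizes* are the numbers $M2^oR^h\le T$ with integer $h\ge0$. For an integer shift $a$, the *blocks* of size $q$ are the intervals $(a+jq,\,a+(j+1)q]$, $j\in\mathbb Z$, that lie in $[1,T]$. Each block above the smallest size has $R$ *children*.

**Lemma A.2.** We can choose $o$ and $a$, and delete pulls of value $O(\epsilon)\mathrm{OPT}$, so that each remaining pull $x_i(t)>0$ satisfies:

- **(C1)** No block size lies in $(\tau_i/K,\tau_i)$.
- **(C2)** Every block $J\ni t$ with $|J|\ge\tau_i$ has a floor round in $[t,\ \max J-K\sqrt{\tau_i|J|}]$.

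*Proof.* Choose $o$ uniformly. Independently choose $a$ uniformly modulo a power of two exceeding $T$. Each power of two is a block size with probability at most $1/m$, so a pull violates (C1) with probability $O(\log K)/m$.

For (C2), fix the floor $\ell$ of the offending block, and condition on its size $q\ge\tau_i$ being a block size. Let $t^+$ be the first round at or after $t$ with level at most $\ell$, or $T+1$ if there is none.

If $t^+\in J$, then $t^+$ is within $K\sqrt{\tau_iq}$ of the end of its block. This has probability at most $\min(1,2K\sqrt{\tau_i/q})$. The sum over powers of two $q\ge\tau_i$ is $O(\log K)$.

If $t^+\notin J$, then $t$ lies in a maximal interval $E$ of rounds with levels above $\ell$. The block $J$ starts before $E$ and ends in $E$. So $t$ is among the first $q$ rounds of $E$, and the event has probability at most $\min(1,|E|/q)$. By Lemma A.1, the sizes $q\le|E|$ contribute value at most $\sum_q\rho q\le2\rho|E|$. Larger sizes contribute at most twice the value earned in $E$.

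Summing over $E$ and $\ell$, the expected value of the violating pulls is
$$O(L/m)\,(\mathrm{OPT}\log K+\rho T)=O(\epsilon)\mathrm{OPT}.\qquad∎$$

From now on $x$ denotes the remaining pulls. The calendar is unchanged and the plan is still feasible. Let $V(J)$ be the value of the inner pulls in $J$. Let $y^J(t)$ be the load at round $t$ generated by all pulls in $J$.

### A.2 Comparing Loads

For $\ell\ge f(J)$ and a vector $v\ge0$, define
$$\|v\|_{J,\ell}=\min\Big\{\sum_t a_t:\ a_t\ge0,\ \ v\le\sum_{t\in J,\ \ell(t)\le\ell}a_t\,y^J(t)\Big\},$$
with $\min\emptyset=\infty$. We call this quantity a norm. It is monotone, subadditive and positively homogeneous in $v$, and it does not increase when $J$ or $\ell$ grows. Moreover, $\|v\|_{J,\ell}\le1$ implies $v\in Y_\ell$.

If $J'\subseteq J$ and $v,v'$ have disjoint supports, then
$$\|v\|_{J',\ell}\le\alpha\ \text{ and }\ v'\le\alpha\,y^J(t)\ \ \forall t\in J'\quad\Longrightarrow\quad\|v+v'\|_{J,\ell}\le\alpha.\tag{1}$$
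To see this, increase the weights for $v$ until they sum to $\alpha$. The same weights then work for $v'$.

**Lemma A.3.** For a block $J$, the restriction $v$ of $y^J(\max J)$ to inner topics satisfies $\|v\|_{J,f(J)}\le2/M^2$.

*Proof.* Consider the topics with $4^j\le|J|/\tau_i<4^{j+1}$, and suppose that they have a pull in $J$. By (C2), all their pulls in $J$ occur by the last floor round $t_j\le\max J-K|J|2^{-j-1}$. Their final load is thus at most $e^{-K2^{j-1}}y^J(t_j)$. These coefficients sum over $j\ge0$ to at most $2e^{-K/2}\le2/M^2$. ∎

If $\tau_i$ exceeds the smallest block size, the *home blocks* of $i$ are the blocks of the least size that is at least $\tau_i$, when there is such a size. The next lemma replaces the pulls of $i$ by steady rates.

**Lemma A.4.** There are rates $\zeta_{i\ell}(t)\ge0$, constant on each child of a home block and zero outside the home blocks, with the following properties. Write $\zeta_i=\sum_\ell\zeta_{i\ell}$, and let $H$ be a home block of $i$.

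(a) The sum $\sum_{t\in H}\zeta_{i\ell}(t)$ is between $1-3/K$ and $1$ times the amount of $i$ pulled in level-$\ell$ rounds of $H$.

(b) Let $J\subsetneq H$ be a block. Consider a periodic schedule with period at least $|J|$ that pulls $\sum_{t\in J}\zeta_i(t)$ units of $i$ per period. Its load on $i$ never exceeds $\min_{t\in J}y_i^H(t)$.

*Proof.* Assume $i$ has a pull, and write $\gamma=\gamma_i$ and $q=|H|/R$. By (C1), $q\le\tau_i/K$. For a child $B$, let $v_\ell$ be the load on $i$ at round $\min B-1$ generated by level-$\ell$ rounds of $H$. On $B$, set
$$\zeta_{i\ell}=\gamma^q(1-\gamma^q)\,v_\ell/q.$$

A unit pulled at round $t$ in a child $B_0$ contributes $\gamma^q(\gamma^{\max B_0-t}-\gamma^{\max H-t})$ to the sum in (a). This is at most $1$. By (C2) it is at least $\gamma^{2q}-e^{-K}\ge1-3/K$.

For (b), let $J\subseteq B$. Since $n/(1-\gamma^n)$ increases with $n$, the periodic load is at most
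$$\frac{|J|\zeta_i}{1-\gamma^{|J|}}\le\frac{q\zeta_i}{1-\gamma^q}=\gamma^q\sum_\ell v_\ell\le y_i^H(t)\qquad(t\in B).\qquad∎$$

### A.3 A Decomposition of Bounded Depth

A block is *eventful* if some child has a higher floor. Choose one such child for each eventful block. A round belongs to fewer than $L$ chosen children. Hence the eventful blocks inside any interval $J$ have total length at most $LR|J|$.

We now describe how to *expand* a non-short interval $J$, which is either a block or the *root* $[1,T]$.

**Choosing a scale.** Let $W$ be the largest block size at most $|J|$. The numbers $\beta=W/M^{4j}$, $1\le j\le Q$, are block sizes, and the bands $(\beta,M^4\beta]$ are disjoint.

Let $V_\beta$ be the value of the pulls in $J$ whose $\tau_i$ lies in the band. Let $e_\beta$ be the total length of the eventful blocks in $J$ whose size lies in the band. The quantities $V_\beta/\rho+M^3e_\beta$ sum to at most $(1+M^3LR)|J|\le M^4|J|$. Fix $\beta$ with
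$$V_\beta/\rho+M^3e_\beta\le|J|/M.\tag{2}$$

Topics with $\tau_i\le\beta$ are *fast*. Inner topics with $\tau_i>M^4\beta$ are *slow*. At the root, all topics with $\tau_i>M^4\beta$ are slow.

**Cells and segments.** Partition $J$ into blocks of size $M^3\beta$, called *cells*. Partition each cell into $M$ blocks of size $z=M^2\beta$, called *segments*. At the root, merge any incomplete end cell into its neighbor, and do the same for any incomplete end segment.

A cell is *uniform* if it contains no eventful block larger than $\beta$ and is not an end cell of the root. In a uniform cell, all blocks of size at least $\beta$ have the same floor.

The first $M-1$ segments of a uniform cell are *active*. All other segments are *plain*. The cells containing an eventful block larger than $\beta$ have total length at most $M^3e_\beta$. So by (2), plain segments have total length at most $2|J|/M$, or $6T/M$ at the root.

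**Scenes.** Start with the size-$\beta$ blocks of the active segments. Repeatedly split a block $B$ into its children as long as it has children, is not eventful, and satisfies
$$\sum_{i:\ |B|/R<\tau_i\le\beta}\zeta_i(t)\le\delta\qquad\text{for all }t\in B.\tag{3}$$
The resulting blocks are the *scenes* of $J$. Each has the same floor as its cell.

A topic is *frozen* in a scene $J'$ if $|J'|<\tau_i\le\beta$. By (3) for the parent block, the frozen rates in $J'$ sum to at most $\delta$. If $i$ is frozen in $J'$, its home block strictly contains $J'$, and $i$ is frozen in every scene of that home block.

Expand the root, whose scenes have depth $1$. Recursively expand every non-short scene of depth less than $D$.

**Lemma A.5.** The non-short scenes of depth $D$ have total length at most $2\epsilon T/L$.

*Proof.* A non-short scene is eventful or violates (3). The eventful scenes, over all depths, have total length at most $LRT$.

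Suppose a scene $B$ violates (3). The left side of (3) is constant on each child, so its sum over $t\in B$ is at least $\delta|B|/R$. No pair $(t,i)$ occurs in these sums for two different scenes, because any later expansion inside $B$ uses a scale $\beta'\le|B|/R$. By Lemma A.4(a), $\sum_{t,i}\zeta_i(t)\le T$. These scenes therefore have total length at most $RT/\delta$.

The total length of non-short scenes does not increase with depth. At depth $D$ it is at most $(L+1/\delta)RT/D\le2\epsilon T/L$. ∎

### A.4 Constructing a Plan for Each Scene

The *unused capacity* of a round is $1$ minus its total effort. A plan *offers* amounts $(G_\ell)$ if its unused capacity contains disjoint portions, where portion $\ell$ has total $G_\ell$ and lies in rounds of level at most $\ell$. Effort placed in portion $\ell$ earns at least the rewards $r_\ell$.

Let $F_\ell(J)$ be the capacity in the level-$\ell$ rounds of $J$ that the original plan does not use for inner topics.

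**Lemma A.6.** Every scene $J$ of depth $D-n$ has a plan $P_J$, using only inner topics and levels at least $f(J)$, such that:

1. Its length is a multiple of $|J|/M$, is at least $|J|$, and is at most
$$\big(1+\delta(L-f(J)+1)+15L(n+1)/M\big)|J|\le(1+2\epsilon)|J|.$$
2. It offers $F_\ell(J)+\delta|J|$ at each level $\ell\ge f(J)$.
3. In a round of level $\ell$, its load has $\|\cdot\|_{J,\ell}\le\alpha_n:=1+5(n+1)/M$. Its final load has $\|\cdot\|_{J,f(J)}\le1/M$.
4. Its calendar has size $M^{O(Q(n+1))}$.

Furthermore, put $\Delta(J)=\max\big(0,(1-3/K)V(J)-\mathrm{value}(P_J)\big)$. Then $\Delta(J)=0$ if $J$ is short, and $\Delta(J)\le\rho|J|$ always. If $J$ is expanded, then
$$\Delta(J)\le3\rho|J|/M+\sum_{J'\text{ scene of }J}\Delta(J').\tag{4}$$

The extra $\delta|J|$ in property 2 is a reserve. Frozen topics may borrow it in individual scenes, and it is restored when the scenes are added together. Thus we pay for it only once, whatever the depth.

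*Proof.* The bound $\Delta(J)\le\rho|J|$ is Lemma A.1.

If $J$ is short, copy its calendar and inner pulls. If $J$ is non-short and $n=0$, take $|J|$ idle rounds at level $f(J)$. In either case, append $\lceil\delta(L-f(J)+1)M\rceil\,|J|/M$ idle rounds at level $f(J)$. All claims follow, using Lemma A.3 for the final load.

Now suppose $J$ is expanded and its scenes have plans. We build an *image* of each cell and concatenate the images in order.

**Plain segments.** For $t$ in a plain segment $S$, let $\ell^*(t)$ be the least original level in $[t,\max S]$. This function is nondecreasing, so it has at most $L$ constant runs. Replace a run of $h$ rounds with value $\ell$ by $\lceil h/\beta\rceil\beta$ rounds at level $\ell$. Spread the run's slow pulls evenly over them, and omit all other pulls. This loses neither slow value nor offered capacity. The last original round of the run has level exactly $\ell$.

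**Active segments.** Let $S$ be active, with floor $f$. For each scene $J'\subseteq S$, form a *loop* from $P_{J'}$. For each frozen topic $i$ and level $\ell$, place $\sum_{t\in J'}\zeta_{i\ell}(t)$ units of $i$ in the capacity offered at level $\ell$. Only levels $\ell\ge f$ occur, and the total is at most $\delta|J'|$, so these pulls fit.

By Lemma A.4(a), the loops of $S$ together have two properties:

- They recover a $1-3/K$ fraction of the value of the pulls that were frozen.
- At each level $\ell\ge f$, they offer $\delta z$ plus all the capacity that fast topics leave unused in the level-$\ell$ rounds of $S$.

Associate with each loop the vector in $\mathbb R_+^{L+2}$ consisting of its length, value and offers. By the conic Carathéodory theorem, the sum of these vectors is a nonnegative combination of at most $L+2$ of them.

Round the coefficient of each chosen $J'$ up to a multiple of $M\beta/|J'|$, and repeat its loop that many times. Call this a *season*. Follow each season by $M\beta$ idle rounds at level $L$. The concatenation is the image of $S$. Its length, value and offers are at least the totals for all the loops. Its length exceeds their total by at most $3(L+2)M\beta=3(L+2)z/M$.

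**Slow pulls in a uniform cell.** Let the segments be $S_1,\dots,S_M$. Keep one queue for each level $\ell$. The image of $S_j$, for $j<M$, serves as much of the queue as possible from its offer at level $\ell$. Only afterwards do the slow level-$\ell$ pulls of $S_j$ join the queue.

Let $d_j\le z$ be the amount joining and $O_j\ge d_j$ the offer. The backlog satisfies
$$q_j=\max(0,q_{j-1}-O_j)+d_j\le\max(q_{j-1},d_j)\le z.$$
Before the image of the plain segment $S_M$, insert an *overflow* of $(L+3)z$ rounds at the cell's floor, and empty all queues there. Every slow pull keeps its value. The queues use no more of the offers than the slow pulls used originally.

**Completing the reserve.** For each segment $S$ and level $\ell\ge f(J)$ such that $S$ is plain or $\ell<f(S)$, count $\delta z$ missing units. Append that many idle rounds at level $f(J)$, rounding the total length up to a multiple of $|J|/M$. This proves property 2.

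Each segment now accounts for its own length, one reserve per level $\ell\ge f(J)$, and an inherited relative error of at most $15Ln/M$. The new relative overhead is at most
$$\frac{3(L+2)+(L+3)+1}{M}\le\frac{15L}{M}.$$
This proves property 1.

The calendar is a concatenation of at most $2|J|/\beta\le2RM^{4Q}$ terms. Each is either $\ell^\beta$ or the calendar of some $P_{J'}$ raised to the power $M\beta/|J'|$, and each has length a multiple of $\beta$. This proves property 4.

The discarded pulls are those in the band and the fast pulls in plain segments. By (2) and Lemma A.1, their value is at most $3\rho|J|/M$. This proves (4).

**Checking the loads.** It remains to prove property 3. We use two timing facts.

- **(T1)** The image of every cell other than the first and last is at least as long as the cell.
- **(T2)** Suppose the image of $S$ contains fast pulls, and $S'$ is a later segment that is plain or first in its cell. Then at least $\max S'-\min S$ rounds separate their images.

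Both hold because no segment has been shortened, and because an overflow lies between the two images in (T2).

*Slow loads.* Every slow pull stays in the image of its own cell. Consider a round in the image of a cell $C$. Let $t\in C$ be at least as late as the original rounds of all slow pulls executed so far. By (T1), the age of each such pull is at least its original age at $t$ minus $4M^3\beta$. Since $\tau_i>M^4\beta$,
$$\text{slow load}\le(1+5/M)\,y^J(t).\tag{5}$$

*Fast loads from earlier seasons.* Consider a season of $J'\subseteq S$, with floor $f$. Each completed repetition leaves an inner load of norm at most $1/M$ at level $f$. This load shrinks by a factor of at least $e$ in each further period. So the completed repetitions contribute at most $2/M$ in total. By Lemma A.4(b), the frozen load is at most $y^S(t)$ for every $t\in J'$.

The season's fast load therefore ends with $\|\cdot\|_{S,f}\le2$. Each following idle period multiplies it by at most $e^{-M}$. It follows that earlier seasons of the current cell contribute at most $3e^{-M}$ at the cell's floor.

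Likewise, at the end of the image of $S$, its own fast load is coordinatewise at most $3e^{-M}\max_{t\in S}y^S(t)$. For $S'$ as in (T2), this has decayed to at most $3e^{-M}y^S(t')$, for every $t'\in S'$, when the image of $S'$ begins. Summing over $S$, from that moment on we have
$$\text{fast load from segments before }S'\ \le\ 3e^{-M}y^J(t')\qquad(t'\in S').\tag{6}$$

The first segment of a uniform cell contains a floor round of the cell. Hence, during any season or overflow, all earlier seasons together have norm at most $6e^{-M}\le1/M$ at the cell's floor.

We can now check each kind of round.

- *In a plain segment*, apply (5) and (6) at the last original round of the current run. The norm is at most $1+5/M$.
- *In a season of $J'$*, the current repetition's inner load has norm at most $\alpha_{n-1}$. All slow pulls executed so far come from earlier segments, so (5) holds for every $t\in J'$. By (1), adding the slow load and this season's frozen load keeps the norm at most $\alpha_{n-1}$. Earlier repetitions and seasons add at most $3/M$.
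- *In an overflow*, apply (5) at a floor round of $S_M$. The norm is at most $1+6/M\le\alpha_n$.
- *In an idle round at level $L$*, the load is at most that of the preceding round.

Finally, the last segment of $J$ is plain. By (5) and (6), the load after its image is at most twice the inner part of $y^J(\max J)$. By Lemma A.3, its norm at level $f(J)$ is at most $4/M^2\le1/M$. This covers the appended reserve and the final load. ∎

### A.5 Completing the Proof at the Root

At the root we must also stay within $T$ rounds. Put $\theta=1-4\epsilon$ and make these changes to the construction.

- Multiply all slow pulls by $\theta$. Multiply all Carathéodory coefficients by $\theta$ before rounding.
- Give a plain run of length $h$ only $\lceil\theta h/\beta\rceil\beta$ rounds. The image of a plain segment $S$ then has length at most $\theta|S|+L\beta\le|S|$. Except for the two outermost segments, pad it to length $z$ with idle rounds at level $L$.
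- For an active segment $S_j$ with $j<3/\epsilon$, use $\lceil\theta z/\beta\rceil\beta$ rounds at the cell's floor, containing only queued slow pulls.
- Choose each overflow so that the image of its cell has exactly the cell's length. Omit the final reserve.

The image of an active segment now has length at most
$$\theta(1+2\epsilon)z+3(L+2)z/M\le(1-\epsilon)z.$$
Each overflow therefore has at least $\epsilon(M-1)z\ge Lz$ rounds. Offers and slow pulls have been scaled together, so the queues still empty. The total length is at most $T$, and (T1) holds.

Fast pulls occur only in images of $S_j$ with $j\ge3/\epsilon$. Measured from the start of the cell, such an image ends at least $j\epsilon z\ge3z$ rounds earlier than $S_j$ does. The images of later plain segments and later cells start at their original relative positions. Every segment is shorter than $2z$, so (T2) holds.

The load estimates thus apply as before. For $j<3/\epsilon$, use the overflow estimate with a floor round of $S_j$. Dividing all efforts by $\alpha_D\le1+\epsilon$ makes the plan feasible.

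The pulls discarded at the root have value at most $(7+3/\epsilon)\rho T/M=O(\epsilon)\mathrm{OPT}$. By (4) and Lemma A.5, the sum of $\Delta(J)$ over the root's scenes is at most
$$3D\rho T/M+2\epsilon\rho T/L=O(\epsilon)\mathrm{OPT}.$$
Together with Lemma A.2 and the factors $\theta$, $1-3/K$ and $1/\alpha_D$, this gives value $(1-O(\epsilon))\mathrm{OPT}$. The calendar has size $M^{O(QD)}=2^{2^{O(L^2/\epsilon^2)}}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Running time.** Writing expressions in prefix notation, there are at most $(L+\log_2T+3)^s$ candidate calendars. This is at most $T$ times a function of $L$ and $s$. Each requires one linear program of polynomial size.

**The leveled optimum is large.** Given $\mathbf b$, let $x_i(t)=\mathbb I(b_t=i)$. Its load is $y(t)=N(t-1)+x(t)$. The integer $h_j=\lceil E_j(y(t))\rceil$ is at most $T$ and at most $E_j(N(t-1))+2$. Since $2A/n_0\le\eta$, the scaling condition gives
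$$\mu_j-g_j(h_j)\le\min\big(1,\ \Phi(N(t-1))+\eta\big).$$
Let $\ell(t)$ be the least level whose $\nu_\ell$ is at least the right side. Then $y(t)\in Y_{\ell(t)}$ and $\nu_{\ell(t)}\le\Phi(N(t-1))+2\eta$. Consequently,
$$\mathrm{OPT}\ge u(\mathbf b)-(3L_\sigma+1)\eta|\mathbf b|.$$
By Theorem 3.1 and $u(\mathbf b)\le|\mathbf b|$, the plan chosen in step 3 has value at least $u(\mathbf b)-\epsilon|\mathbf b|$.

**Sampling preserves this value.** Fix a round $t$ of the chosen plan, with level $\ell$. Under the sampled strategy, $E_j(N(t-1))$ is a sum of independent variables in $[0,1]$, with mean at most $n_{j\ell}$. Put $\kappa=\eta/A\le1$. Bernstein's inequality gives
$$\Pr\big[E_j(N(t-1))>n_{j\ell}+\kappa(n_{j\ell}+n_0)\big]\le e^{-\kappa^2(n_{j\ell}+n_0)/3}\le\eta/k.$$
With probability at least $1-\eta$, none of these $k$ events occurs. In that case the scaling condition gives $\Phi(N(t-1))\le\nu_\ell+A\kappa=\nu_\ell+\eta$.

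The choice in round $t$ is independent of the past. Conditional on choosing $i$, the expected utility is therefore at least
$$\sigma(\mu_i,\nu_\ell)-c_i-(L_\sigma+1)\eta=r_{\ell,i},$$
where the equality holds because efforts of zero reward were deleted. Summing over $t$ and $i$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

**The construction.** Take a graph $G$ with independence number $\alpha$, an integer $B\ge1$, a number $\xi\in(0,1]$ and a horizon $T\ge\alpha$. A *test* is a nonempty set $U$ of at most $2B$ vertices whose induced subgraph has independence number at most $B$.

Create a topic for each vertex and each test, all with $\mu=\gamma=1$. Set $w_{jj}=1$ for every topic and $w_{Uv}=1$ for $v\in U$. All other weights are zero. Vertex topics have cost $1-\xi/2$ and $g\equiv1$. Test topics have cost $1$ and
$$g_U(n)=1-\xi\min\big(1,\max(0,\,n/B-1)\big).$$
The instance is $(A,n_0)$-scaling whenever $\xi(2B+n_0)\le AB$. A vertex content earns $(\xi-\Phi)/2$, and a test content earns at most zero.

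We claim that
$$\xi\alpha/2\ \le\ \max_{\mathbf b}u(\mathbf b)\ \le\ \xi(\alpha+4B)/2.\tag{7}$$
Creating one content for each vertex of an independent set keeps $\Phi=0$, which gives the lower bound.

For the upper bound, consider the vertex contents created before the last profitable round. Each test contains fewer than $2B$ of them, counted with multiplicity. Every nonempty set of at most $B$ vertices is a test. Hence fewer than $B$ vertices are repeated, and they account for fewer than $2B$ contents.

The vertices used contain no matching with $B$ edges, since its endpoints would form a test. Deleting the endpoints of a maximal matching shows that at most $\alpha+2B-2$ vertices are used. There are thus at most $\alpha+4B$ profitable rounds, which proves (7).

**Part (i).** Given a formula with $p$ clauses, create a vertex for each literal occurrence. Join two occurrences if they share a clause or contradict each other. Then $\alpha$ is the maximum number of simultaneously satisfiable clauses.

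Take $T=p$, $\xi=1$ and $B=\lfloor p/C\rfloor$ for a constant $C\ge8/\epsilon_0$. If the formula is satisfiable, the optimum is $p/2$. If at most $(1-\epsilon_0)p$ clauses can be satisfied, it is at most $p/2-\epsilon_0p/4$ by (7).

Put $\epsilon=\epsilon_0/8$. By Markov's inequality, an algorithm with expected loss at most $\epsilon T$ exceeds the second bound with probability at least $1/2$ on satisfiable formulas. A few repetitions distinguish the two cases.

Both $k$ and the construction time are $2^{O(p\log C/C)}$. Thus $n_0(k)=o(\log k)$ implies $n_0(k)\le B$ for large $p$, so the instance is $(3,n_0(k))$-scaling. For any fixed polynomial running time, a large enough $C$ makes the total time $O(2^{\delta_0p})$. This contradicts randomized Gap-ETH.

**Part (ii).** Take $B=1$, $T=|V(G)|$ and $\xi=1/(k+2)$. The instance has polynomial size and is $(1,k)$-scaling. By (7), its optimum determines $\alpha$ within a factor of $5$. Approximating the independence number within any constant factor is NP-hard [18]. ∎
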